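# Random versus selected reduced sets for Gaussian kernel SVM: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** A reduced SVM uses only some of the training points as kernel centers. This paper determines how much can be gained by selecting these points instead of drawing them at random. We consider a Gaussian kernel of fixed width and $m$ independent inputs with a bounded, compactly supported density in $\mathbb R^n$, $n\ge2$. Let $m=d^{a+o(1)}$ and $\Phi=\big(\frac{na-1}{n-1}\big)^{n-1}$. We prove that, with high probability, one random reduced set of size $(1+\varepsilon)\Phi d$ reproduces every kernel expansion on every set of $d$ training points, with vanishing relative error and vanishing disagreement in sign. No condition is placed on the labels, the coefficients or the selection rule. The constant is exact: on some problems $d$ selected points achieve vanishing error and $(1-\varepsilon)\Phi d$ random points cannot. In particular, selection gains asymptotically nothing when the reduced set is a fixed fraction of the data.

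**Keywords** RSVM · Reduced set selection · Gaussian kernel · Error bound · Sharp threshold

## 1 Introduction

Given training data $\{(x_i,y_i)\}_{i=1}^m\subset\mathbb R^n\times\{-1,1\}$ and a kernel $k$, a Support Vector Machine (SVM) without bias classifies by the sign of an expansion

$$w=\sum_{i\in W}\beta_i k(x_i,\cdot),\qquad W\subset\{1,\dots,m\}. \tag{1}$$

The costs of training and prediction grow with $|W|$. For large problems one therefore restricts $W$ to a small reduced set, and there are two ways to choose it.

The Reduced SVM (RSVM) of Lee and Mangasarian [12] draws $W$ at random. They observed that the accuracy depends little on the draw. Lin and Lin [13] compared implementations, and Lee and Huang [11] studied the method through low-rank approximation of the kernel matrix.

Keerthi, Chapelle and DeCoste [10] select $W$ greedily, using the labels. Zhou et al. [18] compared this method with their smoothing Newton algorithms on random reduced sets. Selection was slower, but it reached a similar accuracy with half as many centers. This comparison suggests a question about all selection rules: *how many random centers are needed to do whatever $d$ selected centers can do?*

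The theory of Nyström methods answers a different question. Bach [1], Rudi et al. [16] and Della Vecchia et al. [8] show that enough random centers preserve the statistical guarantees of a regularized kernel machine. Belkin [2] bounds the dimension needed to approximate a norm ball of a smooth kernel. These results control the norm of the target or of the estimator. A sparse expansion has no such control, because cancellation between well-placed centers can produce rapid oscillation.

The link between Gaussian expansions and polynomials is classical; see de Boor and Ron [6] for spans of exponentials. The closest earlier result known to us is due to Mhaskar [14]. He shows that nonlinear approximation by Gaussian networks gives the same rates as a linear method when complexity is measured by the minimal separation of the centers. Here complexity is the number of centers, and they are selected from a much larger random sample.

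In this paper we answer the question for the Gaussian kernel. If $m=d^{a+o(1)}$, then the required number of random centers is asymptotically $\Phi d$, where

$$\Phi=\lambda^{n-1},\qquad \lambda=\frac{na-1}{n-1}. \tag{2}$$

In the plane, for example, $\Phi=2a-1$. The upper bound holds simultaneously for all subsets and all coefficients, so it covers exhaustive search. It is attained by selecting the training points in a thin tube.

The main step is a sharp bound on the polynomial degree that $d$ training points can imitate. Its proof borrows two ideas from several complex variables. Lemma 3 is a finite-set analogue of the multiplicity inequality of de Fernex, Ein and Mustață [7], and its slicing argument is modelled on Berman and Berndtsson [3]. Lemma 4 uses Demailly's approximation of plurisubharmonic functions [9].

Section 2 gives the setting and two facts about polynomials. The degree bound is proved in Sect. 3. Section 4 derives the error bound for random reduced sets, and Sect. 5 shows that it is tight. Section 6 concludes the paper.

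## 2 Reduced sets and polynomials

The dimension $n\ge2$ and the kernel width are fixed. After a change of coordinates, $k(x,u)=\exp(-|x-u|^2/2)$. The inputs are independent, and their law $\mu$ has a bounded density supported in $Q=[0,\rho]^n$, $\rho\ge1$. For a set $S$ of inputs, let

$$V_S=\operatorname{span}\{k(s,\cdot):s\in S\}.$$

The elements of $V_S$ are the functions $w=e^{-|x|^2/2}F$ with

$$F(x)=\sum_{s\in S}a_se^{x\cdot s}=\sum_\alpha\frac{\xi_\alpha}{\alpha!}x^\alpha,\qquad \xi_\alpha=\sum_{s\in S}a_ss^\alpha. \tag{3}$$

A reduced set is called *random* if its indices are chosen independently of the inputs.

Let $d=d(m)\le m$ satisfy $\log m/\log d\to a\in[1,\infty)$. With $\lambda$ and $\Phi$ as in (2), put

$$N_*=(n!\,\Phi d)^{1/n},\qquad \Lambda=d^{1/n}\log d.$$

The space $\Pi_L$ of polynomials of degree at most $L$ has dimension $\binom{L+n}{n}\sim L^n/n!$. Thus degree $N_*$ corresponds to dimension $\Phi d$.

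For a power series $g=\sum g_\alpha u^\alpha$, define $\|g\|_R=\sum|g_\alpha|R^{|\alpha|}$ and $\|g\|=\|g\|_1$. These norms are submultiplicative. The supremum norm on $Q$ is $\|\cdot\|_\infty$.

Positive constants $c,C$ may change from line to line. They depend only on $n$, $\rho$, the density bound and fixed parameters such as $a$ and $\varepsilon$. Asymptotic estimates are for large $m$ and are uniform over the subsets involved. "With high probability" means with probability tending to one.

**Lemma 1** *For every nonzero $q\in\Pi_L$, $L\ge1$, and $0<\nu\le1$,*

$$\mu\{|q|\le(c\nu)^L\|q\|\}\le\nu.$$

*Proof* The Remez inequality of [5] states that $\|q\|_\infty\le(4n|Q|/|E|)^L\sup_E|q|$ for $E\subset Q$ of positive volume $|E|$. Expansion in products of Chebyshev polynomials gives $\|q\|\le C^L\|q\|_\infty$. Apply these inequalities to the sublevel set and use $\mu(E)\le C|E|$. □

The next lemma shows that slightly more than $D$ sample points can match any $D$ moments.

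**Lemma 2** *Let $A$ be a set of $D$ multi-indices of degree at most $L$, where $L\ge1$, and let $0<\varepsilon\le1$. Draw $M\ge(1+\varepsilon)D$ independent points from $\mu$. With probability at least $1-2^{-D}$, every subset $W$ of at least $(1+\varepsilon)D$ of them has the following property. For all real $(\xi_\alpha)_{\alpha\in A}$ there are weights $a_s$ such that*

$$\sum_{s\in W}a_ss^\alpha=\xi_\alpha\quad(\alpha\in A),\qquad \sum_{s\in W}|a_s|\le D\Big(\frac{CM}{D}\Big)^{2L/\varepsilon}\max_{\alpha\in A}|\xi_\alpha|.$$

*Proof* Put $t=\lceil\varepsilon D\rceil$ and $\nu=(c_1D/M)^{2/\varepsilon}$, where $c_1$ is a small constant. By duality, it suffices to show that $\max_W|q|>(c\nu)^L\|q\|/D$ for each nonzero $q$ in the span of $u^\alpha$, $\alpha\in A$.

Suppose that this fails for some $q$ and $W$. Write $\Psi(u)=(u^\alpha)_{\alpha\in A}$. Choose $I\subset W$ so that $\Psi(I)$ is a basis of the span of $\Psi(W)$ with maximal volume. By Cramer's rule, $W$ lies in

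$$E_I=\Big\{u:\Psi(u)\in\sum_{s\in I}[-1,1]\,\Psi(s)\Big\}.$$

On this set $|q|\le(c\nu)^L\|q\|$, so $\mu(E_I)\le\nu$ by Lemma 1. The set $E_I$ is determined by at most $D$ sample points and contains at least $t$ others. The probability that such a set exists is at most $(eM/D)^D(eM/t)^t\nu^t$. This is at most $2^{-D}$ when $c_1$ is small. □

## 3 Degree bound for selected reduced sets

In this section we show that every exponential sum (3) on $d$ inputs is close to a polynomial of degree about $N_*$. To do so, we replace each monomial of higher degree by a power series that has the same values on $S$ and a smaller norm.

### 3.1 A volume estimate

Let $\mathcal H$ be the Hardy space of the unit polydisc in $\mathbb C^n$. Its norm and reproducing kernel are

$$\|g\|_{\mathcal H}^2=\sum_\alpha|g_\alpha|^2,\qquad K(z,s)=\prod_{i=1}^n(1-z_i\bar s_i)^{-1}.$$

For a finite set $T\subset[-\frac14,\frac14]^n$, let $K_T$ be its kernel matrix, with $\det K_\emptyset=1$. Define

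$$\phi_T(z)=\sup\{|g(z)|:\|g\|_{\mathcal H}\le1,\ g|_T=0\}.$$

The subspace of functions vanishing on $T$ has the Schur complement of $K_T$ as its kernel. In particular,

$$\phi_T(z)^2=\det K_{T\cup\{z\}}/\det K_T\qquad(z\notin T). \tag{4}$$

**Lemma 3** *Let $y\in[-\frac14,\frac14]$ differ from the first coordinates of the points of $T$, and put $U(y)=\sum_{s\in T}\log(2/|y-s_1|)$. Let $t>0$ and $0<\nu<1/10$. If*

$$E=\{z\in[-\tfrac14,\tfrac14]^n:z_1=y,\ \phi_T(z)\le e^{-t}\}$$

*has $(n-1)$-dimensional volume at least $\nu$, then*

$$t^n\le n!\,U(y)\left(\frac{\log(1/\nu)+C\log\log(1/\nu)}{n-1}\right)^{n-1}. \tag{5}$$

*Proof* We first assign widths to $E$. Let $E(h)$ be the set of $(z_2,\dots,z_{n-1})$ over which the section of $E$ has length at least $h$. If $\sigma=\sup_h h|E(h)|$, then

$$\nu\le\int_0^1|E(h)|\,dh\le\sigma\log(e/\sigma).$$

Hence $h_n|E(h_n)|\ge c\nu/\log(1/\nu)$ for some $h_n$. Repeat this with $E(h_n)$ until a set on the line remains, and call its length $h_2$. For $n=2$, simply take $h_2=|E|$. The numbers $\ell_i=\log(4/h_i)>0$ satisfy

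$$\ell_2+\dots+\ell_n\le\log(1/\nu)+C\log\log(1/\nu). \tag{6}$$

By Pólya's inequality, a monic polynomial of degree $l$ has modulus at least $(h/4)^l$ somewhere on any real set of length at least $h$. Order the monomials in $z_2,\dots,z_n$ lexicographically, with $z_n$ most significant. Applying the inequality one coordinate at a time shows that a polynomial with leading term $z^\alpha$ has modulus at least $e^{-\ell\cdot\alpha}$ somewhere on $E$.

Let $A=\{\alpha\in\mathbb N_0^{n-1}:\ell\cdot\alpha<t\}$, listed in increasing order. We choose a set $Y\subset E$ of $|A|$ points successively. At each step, the next Vandermonde determinant equals the previous one times a polynomial whose leading term is the next monomial. We can therefore arrange that

$$|\det(z^\alpha)_{z\in Y,\alpha\in A}|\ge\prod_{\alpha\in A}e^{-\ell\cdot\alpha}.$$

By the Cauchy–Binet formula, $\det K_Y$ is at least the square of this determinant.

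Multiplication by $\chi(z)=(z_1-y)/(1-yz_1)$ is an isometry of $\mathcal H$, and all functions in its range vanish on $Y$. The kernel of the subspace vanishing on $Y$ therefore dominates $\chi(z)K(z,s)\overline{\chi(s)}$ in the positive semidefinite order. Thus

$$\frac{\det K_{T\cup Y}}{\det K_Y}\ge\det K_T\prod_{s\in T}\chi(s)^2\ge e^{-2U(y)}\det K_T.$$

On the other hand, Hadamard's inequality gives

$$\frac{\det K_{T\cup Y}}{\det K_T}\le\prod_{z\in Y}\phi_T(z)^2\le e^{-2t|A|}.$$

Combining the three determinant bounds, we obtain

$$U(y)\ge\sum_{\alpha\in A}(t-\ell\cdot\alpha)\ge\int_{\mathbb R_+^{n-1}}(t-\ell\cdot x)_+\,dx=\frac{t^n}{n!\,\ell_2\cdots\ell_n}.$$

Now (5) follows from (6) and the arithmetic–geometric mean inequality. □

### 3.2 Reduction to sets of low degree

A sublevel set of $\phi_T$ depends on all the points of $T$. A union bound over these sets would lose the sharp constant. We therefore enclose their interiors in sets of much lower degree. From now on,

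$$r=\exp(-\log^4m),\qquad J=\lceil\log^5m\rceil.$$

**Lemma 4** *Let $t_1,\dots,t_J$ be real, and put $\omega(y)=\prod_{i=1}^J((y-t_i)^2+r^2)^{1/2}$. Let $p$ be a positive integer with $N=Jp\le m$. For every finite $T\subset[-\frac14,\frac14]^n$ there is a real polynomial $B$ of degree at most $\log^{10}m$ such that, for $z\in[-\frac18,\frac18]^n$:*

(1) *if $\phi_T(\zeta)\le\omega(\zeta_1)^p$ for all $\zeta\in z+[-r,r]^n$, then $B(z)\le0$;*

(2) *if $B(z)\le0$, then $\phi_T(z)\le5^N\omega(z_1)^p$.*

*Proof* Let $\Delta$ be the complex polydisc of radius $1/2$. The function $\phi_T^2$ is a sum of squared moduli of holomorphic functions. So $\psi=p^{-1}\log\phi_T$ is plurisubharmonic, and $\psi\le C$ on $\Delta$. Put

$$b(z)=\sup\Big\{|f(z)|:f\text{ holomorphic on }\Delta,\ \int_\Delta|f|^2e^{-2\psi}\le1\Big\}.$$

We use the Ohsawa–Takegoshi theorem for extension from a point [15; 9, Sect. 3]. If $\psi(z)>-\infty$, it gives a holomorphic $f$ with $f(z)=1$ and $\int_\Delta|f|^2e^{-2\psi}\le Ce^{-2\psi(z)}$, where $C$ depends only on $\Delta$. Hence

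$$\phi_T(z)^{1/p}\le Cb(z). \tag{7}$$

Suppose that the hypothesis of (1) holds. Let $g$ have norm at most one in $\mathcal H$ and vanish on $T$. On $z+[-r,r]^n$ we have $|g|\le2^N\omega(z_1)^p$. On the polydisc of radius $1/4$, the Taylor polynomial of $g$ of degree $m^2$ differs from $g$ by at most $C2^{-m^2}\le r^N\le\omega(z_1)^p$.

By Markov's inequality, each partial derivative increases the supremum of this polynomial on the real cube by a factor of at most $m^4/r$. Its modulus on the complex polydisc of radius $r^2$ about $z$ is therefore at most $\exp(nm^4r)\le2$ times that supremum. So $\phi_T\le C2^N\omega(z_1)^p$ on this polydisc. The mean value inequality now gives

$$b(z)\le Cr^{-2n}2^J\omega(z_1)\le3^J\omega(z_1). \tag{8}$$

Let $L=\lfloor\frac12\log^{10}m\rfloor$. Define $b_L$ in the same way as $b$, with $f(z)$ replaced by the value of the Taylor polynomial of $f$ of degree $L$ at the origin. Then $b_L(z)$ is the Hilbert norm of a functional that depends polynomially on $z$. So $b_L^2$ is a polynomial of degree at most $2L$ in real $z$.

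Each admissible $f$ has $\int_\Delta|f|^2\le C$, and hence $|f_\alpha|\le C3^{|\alpha|}$. On $[-\frac18,\frac18]^n$ it follows that

$$|b-b_L|\le C2^{-L}\le r^J\le\omega.$$

Take $B=b_L^2-16^J\omega^2$. Then (8) gives (1), and (7) gives (2). □

### 3.3 Interpolation of powers in one direction

Fix $\eta>0$, and let $R=R(m)$ satisfy $m^\eta\le R\le m$. For $m^\eta\le j\le m$, put

$$\lambda_j=1+\frac{\log(m/j)}{(n-1)\log R},\qquad N_j=(n!\,j\lambda_j^{n-1})^{1/n}. \tag{9}$$

The numbers $\lambda_j$ are bounded, so $N_j$ is of order $j^{1/n}$.

**Lemma 5** *Fix $\varepsilon>0$ and a unit vector $v$. With high probability, the following holds for every set $S$ of $j\ge m^\eta$ inputs. Let $N$ be the least multiple of $J$ that is at least $(1+\varepsilon)N_j$. There is $T\subset S$ with $|S\setminus T|\le Cj/\log^2m$ such that, for each $l\ge N$, the function $(v\cdot u)^l$ agrees on $T$ with a power series $h$ satisfying*

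$$\|h\|_R\le jC^lR^N.$$

*Proof* Complete $v=v_1$ to an orthonormal basis and use the coordinates $z_i=v_i\cdot u/(2\sqrt nR)$. In these coordinates the inputs lie in $[-\rho/R,\rho/R]^n$ and have density at most $CR^n$. Since $\|z_i\|_R\le1/2$, every $g\in\mathcal H$, regarded as a series in $u$, satisfies

$$\|g\|_R\le C\|g\|_{\mathcal H}. \tag{10}$$

Sort $S$ by the coordinate $z_1$ and split it into $J$ consecutive nonempty blocks of size at most $\lceil j/J\rceil$. Let $t_i$ be the largest value of $z_1$ in block $i$. Define $\omega$ as in Lemma 4 and put $p=N/J$. Choose $T\subset S$ to maximize

$$\det K_T\Big/\prod_{s\in T}\omega(s_1)^{2p}.$$

Comparing with the removal or addition of one point and using (4), we get

$$\phi_{T\setminus\{s\}}(s)\ge\omega(s_1)^p\quad(s\in T),\qquad \phi_T(s)\le\omega(s_1)^p\quad(s\in S\setminus T). \tag{11}$$

*Step 1: interpolation on $T$.* By (11), for each $s\in T$ there is $g_s\in\mathcal H$ that equals $1$ at $s$, vanishes on the rest of $T$, and has norm at most $\omega(s_1)^{-p}$. Consider

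$$\pi=(2\sqrt nR)^N\prod_{i=1}^J(z_1-t_i)^p.$$

This is a monic polynomial of degree $N$ in $X=v\cdot u$, and its zeros are bounded by $\rho\sqrt n$. Division gives $X^l=\pi q+q_0$ with $\deg q_0<N$ and $\|q\|,\|q_0\|\le C^l$. The series

$$h=q_0+\sum_{s\in T}\pi(s)q(s)g_s$$

agrees with $X^l$ on $T$. Since $|\pi(s)|\le(2\sqrt nR)^N\omega(s_1)^p$, the norm bound follows from (10).

It remains to count $S\setminus T$. Call a point of this set *interior* if it satisfies the hypothesis of Lemma 4(1).

*Step 2: points that are not interior.* On the real cube, $\phi_T^2-\omega^{2p}$ is a rational function with a positive denominator and a numerator of degree at most $Cj$. The numerator is not identically zero: $\phi_T$ vanishes on $T$, and $\phi_\emptyset\ge1>\omega^p$ near the origin. By (11), a point that is not interior lies within $\sqrt n\,r$ of the zero set of the numerator.

By Wongkew's theorem [17], the $\tau$-neighborhood of the zero set of a nonzero polynomial of degree $l$ has volume at most $Cl\tau$ in a fixed ball. Our neighborhood therefore has probability at most $CR^njr\le r^{1/2}$.

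For given $j$, this neighborhood is determined by $T$ and the $J$ inputs that define the $t_i$. Let $j'=\lceil j/\log^2m\rceil$. Take a union bound over the indices of these inputs and of $j'$ further inputs. The probability that some such neighborhood contains $j'$ further inputs is at most

$$m^{3j}r^{j'/2}\le\exp\big(3j\log m-\tfrac12j\log^2m\big).$$

The sum over $j$ tends to zero. So, with high probability, at most $j'+J$ points of $S\setminus T$ are not interior, for every $S$.

*Step 3: interior points.* These lie in the set $\{B\le0\}$ of Lemma 4. We estimate its probability one hyperplane $z_1=y$ at a time. The hyperplanes within distance $r$ of a point of $S$ have total probability at most $CRjr$. Fix any other $y$ with $|y|\le\rho/R$, and put

$$G=-J^{-1}\log\omega(y)\ge\log R-C.$$

If $t_i\le y$, every point $s$ of block $i$ has $|y-s_1|\ge|y-t_i|$. If $t_{i-1}>y$, every such point has $|y-s_1|\ge|y-t_{i-1}|$. This matches all blocks but at most one with distinct $t_i$. For the remaining block we use $|y-s_1|>r$. Since also $|y-t_i|>r$ for all $i$,

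$$U(y)\le\lceil j/J\rceil\big(JG+J\log4+\log(2/r)\big)=(1+o(1))jG.$$

By Lemma 4(2), on the section of $\{B\le0\}$ we have $\phi_T\le e^{-t}$ with $t=N(G-\log5)$. Suppose that this section, within the cube containing the inputs, has volume at least

$$\nu=\frac{R^{1-n}j}{m\log^2m}.$$

Then Lemma 3 and (9) give

$$N^nG^n\le(1+o(1))\,n!\,jG\,(\lambda_j\log R)^{n-1}.$$

As $G\ge\log R-C$, this implies $N\le(1+o(1))N_j$, a contradiction. Integrating over $y$, we conclude that $\{B\le0\}$ has probability at most $Cj/(m\log^2m)$.

We finish with the Vapnik–Chervonenkis inequality for relative deviations [4, Theorem 5.1]. For a class of sets with growth function $\mathcal S$ and the empirical measure $\hat\mu$, it states that

$$\Pr\Big\{\exists E:\ \hat\mu(E)-\mu(E)>\tau\sqrt{\hat\mu(E)}\Big\}\le4\mathcal S(2m)e^{-m\tau^2/4}.$$

For sublevel sets of polynomials of degree at most $\log^{10}m$, the number $\log\mathcal S(2m)$ is bounded by a power of $\log m$. Take $m\tau^2=m^{\eta/2}$. With high probability, every such set $E$ then contains at most $2m\mu(E)+m^{\eta/2}$ inputs. Thus there are at most $Cj/\log^2m$ interior points. □

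### 3.4 The degree bound

We now pass to all monomials and to all points of $S$.

**Lemma 6** *For every $\varepsilon>0$ there is $\delta\in(0,\frac14)$ such that the following holds with high probability for $R=d^{(1-\delta)/n}$. If $S$ is a set of at most $d$ inputs and $|\alpha|\ge(1+\varepsilon)N_*$, then $u^\alpha$ agrees on $S$ with a power series $h$ satisfying $\|h\|_R\le\frac12R^{|\alpha|}$.*

*Proof* We may assume $|S|=d$. By (9),

$$\lambda_d\to1+\frac{n(a-1)}{(n-1)(1-\delta)},$$

and this limit tends to $\lambda$ as $\delta\to0$. Choose small $\delta,\theta>0$ such that $(1+4\theta)N_d\le(1+\varepsilon)N_*$ for large $m$. Choose $\eta$ such that $m^\eta\le d^{1/(2n)}$.

Apply Lemma 5, with $\theta$ in place of $\varepsilon$, to each vector of a fixed finite $\tau$-net of the unit sphere. For a set of $j\ge d^{1/(2n)}$ inputs, intersect the resulting subsets. The intersection $T$ omits at most $j/\log m$ points.

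Let $N$ be as in Lemma 5 and $l=\lceil(1+2\theta)N\rceil$. For a unit vector $v$ and its nearest net vector $v_0$, expand

$$(v\cdot u)^l=\sum_{i=0}^l\binom li(v_0\cdot u)^i((v-v_0)\cdot u)^{l-i}.$$

In the terms with $i\ge(1+\theta)N$, replace $(v_0\cdot u)^i$ by its series from Lemma 5. The values on $T$ do not change, and the norm of the result is at most

$$\big(jC^lR^{-\theta N}+(2\sqrt n)^l\tau^{\theta N}\big)R^l\le(2e)^{-l}R^l,$$

provided that $\tau$ is small enough. With independent random signs $\sigma_i$, the polarization identity reads

$$u_{i_1}\cdots u_{i_l}=\frac1{l!}\,\mathbb E\big[\sigma_1\cdots\sigma_l(\sigma_1u_{i_1}+\dots+\sigma_lu_{i_l})^l\big].$$

Since $l^l/l!\le e^l$, every monomial of degree $l$ agrees on $T$ with a series of norm at most $2^{-l}R^l$.

Apply this construction to $S$, then to the omitted points, and so on, until fewer than $d^{1/(2n)}$ points remain. Treat each remaining point $s$ as a separate piece with $l=1$, using that $u_i$ agrees there with the constant $s_i$. We obtain a partition of $S$ into pieces $T_b$ with degrees $l_b$. On $T_b$, each monomial of degree $l_b$ agrees with a series of norm at most $\varepsilon_bR^{l_b}$, where $\varepsilon_b=2^{-l_b}$ or $\varepsilon_b=\rho/R$. We have $\sum_b\varepsilon_b=o(1)$ and

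$$\sum_bl_b\le(1+\theta)(1+2\theta)(1+o(1))N_d+C\sum_{i\ge1}\Big(\frac d{\log^im}\Big)^{1/n}+d^{1/(2n)}\le(1+\varepsilon)N_*.$$

Factor $u^\alpha=u^{\alpha_0}\prod_bu^{\alpha_b}$ with $|\alpha_b|=l_b$, and let $h_b$ be the series for $u^{\alpha_b}$ on $T_b$. Then

$$h=u^\alpha-u^{\alpha_0}\prod_b(u^{\alpha_b}-h_b)$$

agrees with $u^\alpha$ on $S$. Its norm is at most $R^{|\alpha|}\big(\prod_b(1+\varepsilon_b)-1\big)\le\frac12R^{|\alpha|}$. □

**Theorem 1** *Let $\varepsilon>0$ and $L=\lceil(1+\varepsilon)N_*\rceil$. There is $c>0$ such that, with high probability, for every set $S$ of at most $d$ inputs and every $w\in V_S$ there is $P\in\Pi_L$ with*

$$\big\|e^{|x|^2/2}w-P\big\|_\infty\le e^{-c\Lambda}\|P\|.$$

*Proof* Apply Lemma 6 with $\varepsilon/2$, and let $N=\lceil(1+\varepsilon/2)N_*\rceil$. Write a nonzero $w$ as in (3), and put $M=\max_\alpha|\xi_\alpha|R^{-|\alpha|}$. The maximum exists because $R>\rho$.

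For every series $h$ we have $|\sum_sa_sh(s)|\le M\|h\|_R$. Lemma 6 therefore gives $|\xi_\alpha|\le\frac12MR^{|\alpha|}$ when $|\alpha|\ge N$. Hence the maximum is attained at a degree below $N$.

Let $P$ be the Taylor polynomial of $F$ of degree $L$. By Stirling's formula,

$$\|P\|\ge M\min_{l\le N}\frac{R^l}{l!}=M\exp\big(-(\delta/n+o(1))N\log d\big),$$

whereas

$$\|F-P\|_\infty\le M\sum_{l>L}\frac{(n\rho R)^l}{l!}=M\exp\big(-(\delta/n+o(1))L\log d\big).$$

The result follows from $L-N\ge cd^{1/n}$. □

## 4 Error bound for random reduced sets

By Theorem 1, all the spaces $V_S$ lie close to one space of dimension about $\Phi d$. A random reduced set of that size approximates this space.

**Theorem 2** *Let $\varepsilon>0$, and let $W$ be a random reduced set with $|W|\ge(1+\varepsilon)\Phi d$. There is $c>0$ such that, with high probability, for every set $S$ of at most $d$ inputs and every $w\in V_S$ there is $\bar w\in V_W$ with*

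$$\|w-\bar w\|_\infty\le\exp(-cd^{1/n}\log d)\,\|w\|_\infty,\qquad \mu\{\operatorname{sgn}w\ne\operatorname{sgn}\bar w\}\le d^{-c}. \tag{12}$$

*If $a=1$, this holds simultaneously for all sets $W$ of at least $(1+\varepsilon)d$ inputs.*

*Proof* Choose $\theta\in(0,1)$ with $(1+\theta)(1+2\theta)^n<1+\varepsilon$. Put $L=\lceil(1+\theta)N_*\rceil$, $L'=\lceil(1+2\theta)N_*\rceil$ and $D=\dim\Pi_{L'}$. Then $|W|\ge(1+\theta)D$ for large $m$.

The first $\lceil(1+\theta)D\rceil$ points of $W$ form an independent sample. Apply Lemma 2 to it, with $A=\{\alpha:|\alpha|\le L'\}$ and with $\theta$ in place of $\varepsilon$. The factor in that lemma is $e^{o(\Lambda)}$. If $a=1$, apply the lemma to the whole sample instead. The factor is again $e^{o(\Lambda)}$, since $m/D=d^{o(1)}$, and the conclusion then covers every $W$.

Let $w=e^{-|x|^2/2}F$ be a nonzero element of $V_S$, and take $P=\sum P_\alpha x^\alpha\in\Pi_L$ from Theorem 1. Choose weights $\bar a_s$ on $W$ whose moments are $\alpha!P_\alpha$ for $|\alpha|\le L'$, with $\sum|\bar a_s|\le e^{o(\Lambda)}L!\,\|P\|$. By (3), the function $\bar F=\sum\bar a_se^{x\cdot s}$ satisfies

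$$\|\bar F-P\|_\infty\le e^{o(\Lambda)}L!\,\|P\|\sum_{l>L'}\frac{(n\rho^2)^l}{l!}\le e^{-c\Lambda}\|P\|.$$

Put $\bar w=e^{-|x|^2/2}\bar F$. We have $\|P\|\le C^L\|P\|_\infty$ and $C^L=e^{o(\Lambda)}$, which gives the first inequality in (12).

The signs of $F$ and $\bar F$ agree wherever $|P|>e^{-c\Lambda}\|P\|$. Lemma 1 with $\nu=d^{-c'}$, for a small $c'>0$, gives the second inequality. □

*Remark 1* The event in Theorem 2 does not involve the labels. Write $\operatorname{err}(w)=\Pr\{yw(x)\le0\}$. For every law of the labels, the theorem gives

$$\inf_{\bar w\in V_W}\operatorname{err}(\bar w)\le\min_{|S|\le d}\ \inf_{w\in V_S}\operatorname{err}(w)+d^{-c}.$$

The right side covers greedy selection, sparse penalties, exhaustive search, and any SVM of the form (1) with at most $d$ support vectors.

## 5 Tightness of the bound

We now show that the factor $\Phi$ cannot be lowered. The selected centers lie in a thin tube, and the classes are stripes perpendicular to it.

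**Theorem 3** *Suppose that the density is also bounded away from zero on some cube $Q_0\subset Q$. Let $0<\varepsilon<1$, and let $W$ be a random reduced set with $|W|\le(1-\varepsilon)\Phi d$. There are a constant $c>0$ and noise-free labelings, depending on $m$ but not on the sample, such that with high probability*

$$\min_{|S|\le d}\ \inf_{w\in V_S}\operatorname{err}(w)\le d^{-c}\qquad\text{and}\qquad\inf_{\bar w\in V_W}\operatorname{err}(\bar w)\ge c.$$

*Proof* Choose $\theta>0$ with $(1-\varepsilon)^{1/n}<1-3\theta$. Put $N=\lceil(1-2\theta)N_*\rceil$ and $N'=\lceil(1-\theta)N_*\rceil$. We may take $Q_0$ parallel to the axes. Let $P$ be a polynomial of degree $N$ in the first coordinate whose zeros divide $Q_0$ into $N+1$ slabs of equal width. The label of $x$ is $\operatorname{sgn}P(x)$.

*The random set.* By adding independent points, we may assume $|W|=\lfloor(1-\varepsilon)\Phi d\rfloor$. Apply Theorem 1 to the sample $W$ itself, for which the exponent $a$ equals $1$. Together with Lemma 1, it gives the following with high probability. Every nonzero $\bar w\in V_W$ agrees in sign, outside a set of probability $o(1)$, with a polynomial of degree $L\le(1-3\theta)N_*$.

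On a line in the first coordinate direction, take $N+1$ points at the same position in consecutive slabs. Their labels alternate. Deleting a point removes at most two sign changes, so a polynomial of degree $L$ misclassifies at least $(N-L)/2$ of them. Averaging over lines and positions shows that it misclassifies at least a fraction $\theta/3$ of the volume of $Q_0$. This proves the second inequality.

*The selected set.* Let $p=\max\{1,\lfloor(m/2d)^{1/(n-1)}\rfloor\}$, so that

$$\log p=(\lambda-1+o(1))\log N. \tag{13}$$

Divide $Q$ into $p^{n-1}$ congruent tubes in the first coordinate direction, and fix one of probability at least $p^{1-n}$. If $p>1$, its expected number of inputs is at least $2d$, so it contains $d$ inputs with high probability. If $p=1$, it contains all inputs. Let $S$ consist of the first $d$ inputs in the tube.

Translate the last $n-1$ coordinates so that the tube is $[0,\rho]\times[0,\rho/p]^{n-1}$. The kernel and $P$ do not change, and $Q\subset[-\rho,\rho]^n$. After stretching these coordinates by $p$, the points of $S$ are independent with a density on $[0,\rho]^n$ that satisfies the original bound. Let

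$$A=\{\alpha:\alpha_1+\lambda(\alpha_2+\dots+\alpha_n)\le N'\}.$$

Then $|A|\sim N'^n/(n!\lambda^{n-1})\sim(1-\theta)^nd$. Apply Lemma 2 to the stretched points with the moments $\alpha!P_\alpha$, $\alpha\in A$. These moments are unchanged by the stretching, because they vanish unless $\alpha_2=\dots=\alpha_n=0$. With high probability we obtain weights with $\sum|a_s|\le C^NN!\,\|P\|$.

For $F=\sum_{s\in S}a_se^{x\cdot s}$, formula (3) gives

$$\|F-P\|_\infty\le C^NN!\,\|P\|\sum_{\alpha\notin A}\frac{\rho^{2|\alpha|}\,p^{-(\alpha_2+\dots+\alpha_n)}}{\alpha!}.$$

By (13), uniformly for $\alpha\notin A$,

$$N^{-|\alpha|}p^{-(\alpha_2+\dots+\alpha_n)}\le N^{-(1-o(1))N'}.$$

Also $\sum_\alpha(\rho^2N)^{|\alpha|}/\alpha!=e^{n\rho^2N}$. Therefore

$$\|F-P\|_\infty\le\exp\big(-(N'-N)\log N+o(\Lambda)\big)\|P\|\le e^{-c\Lambda}\|P\|.$$

By Lemma 1, the function $w=e^{-|x|^2/2}F\in V_S$ has error at most $d^{-c'}$ for some $c'>0$. □

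*Remark 2* A finite factor $\Phi$ exists only because the centers are training points. With $d$ freely placed collinear centers, one can prescribe $d-1$ equally spaced sign changes. The first part of the proof then shows that a random reduced set needs at least $(1-o(1))d^n/n!$ points to achieve vanishing error.

## 6 Conclusion

This paper has determined the worst-case advantage of selecting the reduced set of a Gaussian kernel SVM. When $d$ centers are selected from $m=d^{a+o(1)}$ inputs, a random reduced set must be larger by the factor $\big(\frac{na-1}{n-1}\big)^{n-1}$, and this factor suffices for all expansions at once. When $d$ is a fixed fraction of $m$, as is usual for RSVM, the factor is one. All reduced sets of nearly equal size then have the same approximation power, in the sense of (12).

The results are asymptotic, with the dimension and the kernel width fixed, so they do not predict the ratio observed in the experiments of [18]. They concern expansions without bias and with unrestricted coefficients. The exact factor with a bias term, or under a fixed penalty on the coefficients, is not determined here.
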